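# Block Diagonal Representation Can Take Doubly Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Block Diagonal Representation (BDR), due to Lu, Feng, Lin, Mei and Yan, learns an affinity matrix by penalizing the $k$ smallest eigenvalues of its Laplacian. The limit points of its alternating solver are known to be stationary. We determine how far this guarantee can be improved in the worst case. On $n$ data points, the affinity matrices of every bounded run converge at a rate $O(t^{-a})$ with $a=2^{-O(nk)}$. For each fixed $k\ge2$, an exponentially small $a$ is unavoidable. We construct rational inputs of polynomial bit length on which the solver, started from zero and run in exact arithmetic, is this slow however it breaks ties. For doubly exponentially many iterations, the partition given by its Fiedler vector differs from the final one on at least a quarter of the points when $k=2$. The same construction shows that deciding the optimal value of BDR is complete for the existential theory of the reals for each fixed $k\ge2$, although the hard-constrained model is in NP. The inputs are synthetic, and the slow ones use an exponentially small regularization weight.

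## 1 INTRODUCTION

Spectral methods for subspace clustering work best when the affinity matrix has one block per subspace. Lu et al. [1] proposed to encourage this structure directly. Let $\mathcal A$ be the cone of symmetric nonnegative $n\times n$ matrices with zero diagonal. Let $\mathbf L_{\mathbf B}=\mathrm{Diag}(\mathbf B\mathbf 1)-\mathbf B$, and let $\|\mathbf B\|_{[k]}$ be the sum of the $k$ smallest eigenvalues of $\mathbf L_{\mathbf B}$. For a data matrix $\mathbf X$ with $n$ columns and $\lambda,\gamma>0$, their BDR model is

$$\min_{\mathbf Z,\ \mathbf B\in\mathcal A}\ \tfrac12\|\mathbf X-\mathbf X\mathbf Z\|^2+\tfrac\lambda2\|\mathbf Z-\mathbf B\|^2+\gamma\|\mathbf B\|_{[k]}.\tag{1}$$

Their solver [1, Algorithm 1] starts from $\mathbf B^0=0$. At step $t$ it chooses orthonormal eigenvectors $\mathbf U^{t+1}\in\mathbb R^{n\times k}$ for the $k$ smallest eigenvalues of $\mathbf L_{\mathbf B^t}$. It replaces $\|\mathbf B\|_{[k]}$ by $\langle\mathbf L_{\mathbf B},\mathbf W^{t+1}\rangle$, where $\mathbf W^{t+1}=\mathbf U^{t+1}(\mathbf U^{t+1})^\top$, and minimizes exactly over $\mathbf Z$ and then over $\mathbf B$. A *run* is any sequence produced in this way in exact arithmetic, with any choice of eigenvectors.

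Limit points of runs are stationary [1, Theorem 6], and the solver was fast in the experiments of [1]. Its $\mathbf Z$ and $\mathbf B$ subproblems are strongly convex, so one might expect a good general rate. We show that there is none.

**Notations.** Matrices and vectors are boldface. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\circ$ for the entrywise product, and $\mathrm{sym}(\mathbf A)=(\mathbf A+\mathbf A^\top)/2$. The unit sphere of $\mathbf 1^\perp$ is $\mathbb S$. A *Fiedler vector* of $\mathbf B$ is a minimizer of $\mathbf x^\top\mathbf L_{\mathbf B}\mathbf x$ over $\mathbb S$. Its *sign partition* separates its positive entries from the others.

From Section 3 on, $n$ is sufficiently large. There $C$ denotes positive quantities bounded by an absolute power of $n$, independently of all other parameters. Its value may change from line to line.

### 1.1 Related Work

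Before BDR, the number of blocks was imposed by a hard Laplacian rank constraint [2], [3]. Carmichael [4] later studied concave Laplacian spectral penalties. He proved that, under statistical assumptions, two steps from a good initializer reach an oracle estimator. That result does not concern arbitrary data or the zero initialization.

The Kurdyka–Łojasiewicz theory gives rates for alternating methods in terms of an exponent of the objective [5], [6]. D'Acunto and Kurdyka [7] bounded this exponent for polynomials, with a loss exponential in the number of variables. Applied directly to the order $n^2$ variables of (1), their bound leads to a rate exponent $2^{-O(n^2)}$. Explicit rates of this type are known for cyclic projections [8], and sharp exponents were recently found for deep matrix factorization [9].

For general polynomials, an exponential loss is necessary because of chains of repeated squarings; see Kollár [10] and [8, Example 3.1]. We borrow such a chain. The difficulty is to realize it exactly inside (1), where only the data and two scalars are free, and to make the solver enter it from zero. The closest result in spirit that we know is Vattani's singly exponential lower bound for $k$-means [11]. We know of no earlier lower bound for the BDR solver.

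We also use planar linkages. Their universality was proved by Kapovich and Millson [12], and the complexity of their realizability was determined by Schaefer [13].

### 1.2 Contributions

We ask how fast the BDR solver converges in the worst case, and how hard (1) is for any solver. The answers are as follows.

1. In every bounded run, $\mathbf B^t$ converges to a matrix $\mathbf B^*$, and $\|\mathbf B^t-\mathbf B^*\|=O(t^{-a})$ with $a=2^{-O(nk)}$ (Theorem 1).
2. With $k=2$ and $32m$ points, BDR exactly encodes any rational system of homogeneous linear equations on $m$ unit vectors in the plane, for large $m$ (Theorem 2). Hence its decision problem is $\exists\mathbb R$-complete for each fixed $k\ge 2$ (Theorem 3).
3. On some inputs of polynomial bit length, every run has an exponentially small rate exponent, and its sign partition takes doubly exponentially many iterations to settle (Theorem 4).

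Thus, for fixed $k\ge2$, the best rate exponent valid for all bounded runs on at most $n$ points is $2^{-\Theta(n)}$.

## 2 AN UPPER BOUND ON THE CONVERGENCE RATE

Put $\mathbf M=\mathbf X^\top\mathbf X(\mathbf X^\top\mathbf X+\lambda\mathbf I)^{-1}$ and $\eta=\gamma/\lambda$. The optimal $\mathbf Z$ for a given $\mathbf B$ is $\mathbf B+\mathbf M(\mathbf I-\mathbf B)$. Substituting it and dividing by $\lambda$ gives the objective

$$\Phi(\mathbf B,\mathbf U)=\tfrac12\mathrm{Tr}\big((\mathbf I-\mathbf B)\mathbf M(\mathbf I-\mathbf B)\big)+\eta\langle\mathbf L_{\mathbf B},\mathbf U\mathbf U^\top\rangle .$$

The updates [1, (18)–(19)] become

$$\mathbf B^{t+1}=\Pi_{\mathcal A}\big(\mathbf B^t-\nabla_{\mathbf B}\Phi(\mathbf B^t,\mathbf U^{t+1})\big).\tag{2}$$

Gradients in $\mathbf B$ are taken among symmetric matrices with zero diagonal, and $\Pi_{\mathcal A}$ clips negative entries. The gradient of $\langle\mathbf L_{\mathbf B},\mathbf W\rangle$ has entries $(w_{ii}+w_{jj})/2-w_{ij}\in[0,1]$.

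The next proposition shows that the entries of $\mathbf B$ do not count toward the exponent. All propositions are proved in the supplementary material.

**Proposition 1.** *Let $\mathcal L(\mathbf v,\mathbf u)=\frac12\mathbf v^\top\mathbf Q\mathbf v+\langle\mathbf v,\mathbf g(\mathbf u)\rangle+\mathrm{const}$, where $\mathbf Q\succeq0$, $\mathbf u\in\mathbb R^j$, and $\mathbf g$ is a polynomial map of degree at most two. Let $\beta=4\cdot81^j$. Near any critical point at which $\mathcal L=0$, we have $|\mathcal L|^{1-1/\beta}\le c\|\nabla\mathcal L\|$ for some $c$.*

**Theorem 1.** *If $\{\mathbf B^t\}$ is bounded, then it converges to some $\mathbf B^*$, and $\|\mathbf B^t-\mathbf B^*\|=O(t^{-1/\beta})$ with $\beta=4\cdot81^{nk}$. The implied constant depends on the run.*

Boundedness is automatic if $\ker\mathbf X$ contains no nonzero nonnegative vector, because $\Phi$ is then coercive on $\mathcal A$.

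*Proof.* We follow the scheme of [5], with constants $c$ depending on the run. Put $d_t=\|\mathbf B^t-\mathbf B^{t-1}\|$. Since $0\preceq\mathbf M\preceq\mathbf I$, the values $\Phi(\mathbf B^t,\mathbf U^t)$ decrease to a limit $\Phi_\infty$. The gaps $\phi_t$ to this limit satisfy $d_{t+1}^2\le2(\phi_t-\phi_{t+1})$.

For each possible support, consider

$$\mathcal L=\Phi(\mathbf B,\mathbf U)-\eta\langle\boldsymbol\Lambda,\mathbf U^\top\mathbf U-\mathbf I\rangle-\Phi_\infty,$$

with $\mathbf B$ restricted to vanish outside that support. This has the form in Proposition 1, with $\mathbf v=(\mathbf B,\boldsymbol\Lambda)$ and $j=nk$.

Take the support of $\mathbf B^t$, and set $\boldsymbol\Lambda^t=(\mathbf U^t)^\top\mathbf L_{\mathbf B^{t-1}}\mathbf U^t$. At $(\mathbf B^t,\mathbf U^t,\boldsymbol\Lambda^t)$ we have $\mathcal L=\phi_t$. By (2) and the eigenvector equation, $\|\nabla\mathcal L\|\le cd_t$ there. So, for each support, the limit points of these triples form a compact set of critical zeros. A finite cover gives $\phi_t^{1-1/\beta}\le cd_t$ for large $t$.

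If some $\phi_t$ is zero, then $\mathbf B^t$ is eventually constant. Otherwise $\phi_t^{2-2/\beta}\le c(\phi_{t-1}-\phi_t)$. Considering separately $\phi_{t-1}\le2\phi_t$ and $\phi_{t-1}>2\phi_t$, we see that the increments of $\phi_t^{-(1-2/\beta)}$ are bounded below by a positive constant. Hence $\phi_t=O(1/t)$.

By concavity, $d_{t+1}^2\le cd_t(\phi_t^{1/\beta}-\phi_{t+1}^{1/\beta})$. Therefore $2d_{t+1}\le d_t+c(\phi_t^{1/\beta}-\phi_{t+1}^{1/\beta})$. Summing gives $\sum_{i>t}d_i\le d_t+c\phi_t^{1/\beta}=O(t^{-1/\beta})$. ∎

## 3 PLANAR LINKAGES INSIDE BLOCK DIAGONAL REPRESENTATION

We now take $k=2$. On a fixed face of $\mathcal A$, eliminating $\mathbf B$ leaves a quartic polynomial in the Fiedler vector. We choose the data so that its quadratic part imposes linear equations, while its quartic part forces $m$ planar vectors to have equal length. A bipartite face lets us set the two parts independently.

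### 3.1 Construction of the Data

Take $2m$ *indices*, arranged in $m$ *pairs*, each with an $a$-index and a $b$-index. A *vertex* is a tuple $(\sigma,i,c,\tau)$ with a side $\sigma=\pm1$, an index $i$, a copy $c\in\mathbb Z_4$ and a sign $\tau=\pm1$. There are $n=32m$ vertices. The eight vertices with given $(i,\tau)$ form a *class*.

We define three graphs, identified with their adjacency matrices. All their edges join opposite sides.

- $\mathbf R$ joins vertices with the same index if $c+c'\in\{0,1\}$. It joins vertices with the two different indices of a pair if $c+c'=0$. It is 6-regular.
- $\boldsymbol\Omega$ consists of all other edges between opposite sides. Its degree is $d=n/2-6$.
- $\mathbf S$ consists of the edges of $\boldsymbol\Omega$ within classes. It is an 8-cycle on each class. Its part on the $a$-indices is $\mathbf S_a$.

Let $\mathbf e_i$ have entry $\tau/4$ at the vertices with index $i$, and zero elsewhere. These vectors are orthonormal. We identify their span $\mathcal E\subset\mathbf 1^\perp$ with $(\mathbb R^2)^m$.

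For $\mathbf x\perp\mathbf 1$, write $\mathbf x=\mathbf x_{\mathcal E}+\mathbf x_\perp$ with $\mathbf x_\perp\perp\mathcal E$. Let $\mathbf z_g=(a_g,b_g)$ be the coordinates of $\mathbf x_{\mathcal E}$ in pair $g$, and put

$$\rho_g(\mathbf x)=\|\mathbf z_g\|^2-\|\mathbf x_{\mathcal E}\|^2/m .$$

Let $\mathcal V$ be the space of symmetric matrices supported on $\boldsymbol\Omega$. On $\mathcal V$, the row sum map $K\mathbf Y=\mathbf Y\mathbf 1$ has adjoint $K^*\mathbf w=\boldsymbol\Omega\circ\mathrm{sym}(\mathbf 1\mathbf w^\top)$, and $KK^*=(d\mathbf I+\boldsymbol\Omega)/2$. Define

$$\kappa=\frac{d-6}{2(d-2)},\qquad T=I+\kappa K^*K,\qquad \mathbf D(\mathbf x)=K^*(\mathbf x\circ\mathbf x)-\boldsymbol\Omega\circ\mathbf x\mathbf x^\top .$$

Then $I\preceq T\preceq nI$, and $\mathbf x^\top\mathbf L_{\mathbf Y}\mathbf x=\langle\mathbf Y,\mathbf D(\mathbf x)\rangle$ for $\mathbf Y\in\mathcal V$. We write $\|\mathbf Y\|_T^2=\langle\mathbf Y,T\mathbf Y\rangle$.

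Now let $\mathcal U\subset\mathcal E$ be any rational subspace, and let $\mathbf Q\in\mathbb R^{2m\times2m}$ project onto its orthogonal complement in $\mathcal E$. A vertex with index $i$ has $n_{ij}\in\{4,6,8\}$ neighbors with index $j$ in $\boldsymbol\Omega$. Define $\mathbf P\in\mathcal V$ by giving such an edge the weight $-\tau\tau'q_{ij}/n_{ij}$. Then $\mathbf P\mathbf 1=0$, and $\mathbf L_{\mathbf P}$ acts as $\mathbf Q$ on $\mathcal E$.

For $\zeta=n^{-6}$ and a parameter $\theta\ge0$, put

$$\mathbf B_1=\frac{\boldsymbol\Omega+20\mathbf S}{d+40},\qquad \mathbf B^\circ=\mathbf B_1+\zeta\mathbf S_a+\theta\mathbf P,$$

$$\mathbf H=\mathbf I+\kappa\mathbf 1\mathbf 1^\top+\mathbf B_1-\frac{\mathbf R}{100}+T(\zeta\mathbf S_a+\theta\mathbf P).$$

Finally, choose a prime $p\in(n,2n)$ and set $\nu=p/(pn+1)$, so that $1/(2n)<\nu<1/n$. For a parameter $\varepsilon\ge 0$, the input is given by

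$$\lambda=1,\qquad\gamma=\nu\varepsilon,\qquad\mathbf X^\top\mathbf X=\nu\mathbf H(\mathbf I-\nu\mathbf H)^{-1}.\tag{3}$$

Thus $\mathbf M=\nu\mathbf H$. After eliminating $\mathbf Z$, the objective is $\nu\big(f(\mathbf B)+\varepsilon\|\mathbf B\|_{[2]}\big)$, where $f(\mathbf B)=\frac12\mathrm{Tr}((\mathbf I-\mathbf B)\mathbf H(\mathbf I-\mathbf B))$.

**Proposition 2.** *Let $0\le\theta,\varepsilon\le n^{-6}$.*

*(1) $\frac1{20}\mathbf I\preceq\mathbf H\preceq\frac{3n}4\mathbf I$, and $f(\mathbf B^\circ+\mathbf Y)=f(\mathbf B^\circ)+\frac12\|\mathbf Y\|_T^2$ for $\mathbf Y\in\mathcal V$.*

*(2) Every global minimizer has support $\boldsymbol\Omega$.*

*(3) In every run and for $t\ge n^2$, $\mathbf B^t$ has support $\boldsymbol\Omega$. So $\mathbf W^{t+1}=\mathbf 1\mathbf 1^\top/n+\mathbf x^t(\mathbf x^t)^\top$ for a Fiedler vector $\mathbf x^t$ of $\mathbf B^t$. Moreover,*

$$\mathbf B^{t+1}-\mathbf B^\circ=(I-\nu T)(\mathbf B^t-\mathbf B^\circ)-\nu\varepsilon\mathbf D(\mathbf x^t).\tag{4}$$

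By part (1), the Gram matrix in (3) is positive definite. For rational parameters, a rational $\mathbf X$ can be computed in polynomial time. Take an $LDL^\top$ factorization, and write each pivot $a/b=ab/b^2$ as a sum of rational squares using the binary expansion of $ab$.

### 3.2 The Reduced Objective

From now on, $0<\theta\le n^{-6}$ and $0<\varepsilon\le\theta/C_0$, where $C_0$ is a sufficiently large absolute power of $n$. Put $\lambda_0=d/(d+40)$ and

$$\Psi_2(\mathbf x)=\varepsilon^{-1}\mathbf x^\top(\mathbf L_{\mathbf B^\circ}-\lambda_0\mathbf I)\mathbf x,\qquad q(\mathbf x)=\langle\mathbf D(\mathbf x),T^{-1}\mathbf D(\mathbf x)\rangle .$$

**Proposition 3.** *There are explicit rationals $c_0$ and $c_1\in[1/16,1]$ for which the following hold on $\mathbf 1^\perp$.*

*(1) $\Psi_2$ vanishes on $\mathcal U$, and $\Psi_2(\mathbf x)=\Psi_2(\mathbf x_{\mathcal E})+\Psi_2(\mathbf x_\perp)\ge(\theta/\varepsilon)\,\mathrm{dist}(\mathbf x,\mathcal U)^2$.*

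*(2) The function $\Psi=\Psi_2+\frac12(c_0\|\mathbf x\|^4-q)$ equals $\Psi_2+c_1\|\boldsymbol\rho\|^2+\Psi_\perp$. Here $\Psi_\perp$ is a quartic form with coefficients bounded by $C$, and each of its terms has degree at least two in $\mathbf x_\perp$. In particular, on $\mathbb S$,*

$$\Psi(\mathbf x)\ge\frac{\theta}{2\varepsilon}\mathrm{dist}(\mathbf x,\mathcal U)^2+c_1\|\boldsymbol\rho(\mathbf x)\|^2.\tag{5}$$

*(3) For $\mathbf x,\mathbf x'\in\mathbb S$,*

$$\min_\pm\|\mathbf x'\pm\mathbf x\|\le C\Big(\|\mathbf D(\mathbf x')-\mathbf D(\mathbf x)\|+\sqrt{\Psi(\mathbf x)}+\sqrt{\Psi(\mathbf x')}\Big).\tag{6}$$

Put $F_0=f(\mathbf B^\circ)+\varepsilon\lambda_0-\varepsilon^2c_0/2$. For $\mathbf B=\mathbf B^\circ+\varepsilon\mathbf Y$ with $\mathbf Y\in\mathcal V$, and $\mathbf x\in\mathbb S$, completing the square gives

$$f(\mathbf B)+\varepsilon\mathbf x^\top\mathbf L_{\mathbf B}\mathbf x=F_0+\varepsilon^2J(\mathbf Y,\mathbf x),\qquad J(\mathbf Y,\mathbf x)=\Psi(\mathbf x)+\tfrac12\|\mathbf Y+T^{-1}\mathbf D(\mathbf x)\|_T^2.\tag{7}$$

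**Theorem 2.** *Let $\Sigma=\{\mathbf x\in\mathcal U:\|\mathbf z_g\|^2=1/m\text{ for all }g\}$. The optimal value of (1) on the input (3) is at least $\nu F_0$, with equality if and only if $\Sigma\ne\emptyset$. In that case, $\mathbf x\mapsto\mathbf B^\circ-\varepsilon T^{-1}\mathbf D(\mathbf x)$ is a homeomorphism from $\Sigma/\{\pm1\}$ onto the set of optimal matrices $\mathbf B$.*

*Proof.* The matrix $\mathbf B^\circ-\varepsilon T^{-1}\mathbf D(\mathbf x)$ is feasible for every $\mathbf x\in\mathbb S$, since $\mathbf B^\circ\ge1/n$ on $\boldsymbol\Omega$. By Proposition 2(2) and (7), the optimal value is $\nu(F_0+\varepsilon^2\min_{\mathbb S}\Psi)$. By Proposition 3, $\Psi\ge0$ on $\mathbb S$, with zero set $\Sigma$. The map is injective up to sign by (6), and $\Sigma$ is compact. ∎

**Padding.** For $k>2$, replace $\mathbf H$ by $\mathbf H\oplus\mathbf I_{k-2}$ in (3). Zeroing the new rows and columns of $\mathbf B$ increases neither $f$ nor the regularizer. After this, $\|\mathbf B\|_{[k]}$ equals $\|\cdot\|_{[2]}$ of the original block. So the optimal value only changes by the constant $\nu(k-2)/2$.

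In (2), the new rows stay zero. The proof of Proposition 2, and our analysis before time $n^2$, use $\mathbf W^t$ only through the bound $[0,1]$ stated after (2). From time $n^2$ on, the original block is connected and follows (4). So the analysis below also applies to the original block of every padded run.

### 3.3 Complexity of BDR

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

**Theorem 3.** *Fix $k\ge2$. Given rational $\mathbf X$, $\lambda$, $\gamma$ and a rational threshold, it is $\exists\mathbb R$-complete to decide whether some feasible point of (1) has objective at most the threshold.*

*Proof.* Membership follows by introducing $\mathbf U$ as a variable. For hardness, we use the following theorem of Schaefer [13]. It is $\exists\mathbb R$-complete to decide whether the vertices of a graph can be placed in the plane, with coincidences allowed, so that all edges have unit length.

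Orient the $m$ edges of such a graph, adding disjoint edges to make $m$ large. Let $\mathcal U\subset(\mathbb R^2)^m$ consist of the tuples of edge vectors of all placements. By scaling, a unit placement exists if and only if $\Sigma\neq\emptyset$. Apply Theorem 2 with $\theta=n^{-6}$ and $\varepsilon=\theta/C_0$, and pad if $k>2$. ∎

If the penalty is replaced by the constraint $\|\mathbf B\|_{[k]}=0$, the decision problem is in NP: guess the partition and solve a convex quadratic program. So, unless $\mathrm{NP}=\exists\mathbb R$, softening the constraint makes exact optimization harder.

## 4 A MATCHING LOWER BOUND

**Theorem 4.** *Let $k=2$. For every sufficiently large multiple $n$ of $64$, there are rational $\mathbf X,\lambda,\gamma$ of total bit length $n^{O(1)}$, with $n$ data points, on which every run has the following properties.*

*(1) $\mathbf B^t$ converges to a global minimizer $\mathbf B^*$, whose Fiedler vector is unique up to sign.*

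*(2) $\|\mathbf B^t-\mathbf B^*\|\ge2^{-n^6}\,t^{-2^{-n/65}}$ for all $t\ge n^7$.*

*(3) For $n^7\le t\le2^{2^{n/65}}$, the sign partitions of the Fiedler vectors of $\mathbf B^t$ and $\mathbf B^*$ differ on at least $n/4$ points, under either matching of the labels.*

*For $k>2$, one can append $k-2$ points so that the same holds on the $n$ original points.*

### 4.1 A Linkage That Is Almost Flexible

Let $m=2\ell+2$ and $N=2^\ell=2^{n/64-1}$. Set

$$\delta=2^{-n^5},\qquad\theta=\delta^8,\qquad\varepsilon=\delta^{20}.$$

The subspace $\mathcal U$ has free coordinates $h,s,\xi_1,\dots,\xi_{\ell-1}$ and $y_{\ell+1},\dots,y_{2\ell+1}$. With $\xi_0=s/4$, $\xi_\ell=0$ and $w=(9s-5h)/4$, it is given by

$$\mathbf z_0=(h,0),\qquad \mathbf z_j=\mathbf O_j(h-\xi_j,\ \xi_{j-1})\quad(1\le j\le\ell),\qquad \mathbf z_g=\tfrac12(y_g+w,\ y_g-w)\quad(g>\ell).$$

The rotations $\mathbf O_j$ are chosen below.

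For $s\in[-0.05,1.05]$, let $\bar{\mathbf u}(s)\in\mathcal U$ be the point with

$$h=1,\qquad \bar y_g=\sqrt{2-w^2},\qquad \bar\xi_0=s/4,\qquad\bar\xi_j=1-\sqrt{1-\bar\xi_{j-1}^2}\quad(1\le j<\ell).$$

Put $\bar{\mathbf x}(s)=\bar{\mathbf u}(s)/\|\bar{\mathbf u}(s)\|$. All planar vectors of $\bar{\mathbf u}(s)$ have length one, except that $\|\mathbf z_\ell\|^2=1+\pi(s)$ with $\pi(s)=\bar\xi_{\ell-1}^2$.

The function $1-\sqrt{1-\xi^2}$ is at most $\xi^2$. Its power series has nonnegative coefficients and starts in degree two. Hence

$$0<\pi(s)\le(s/4)^N\ \text{ for }s\ne0,\qquad \pi(s)/s^N\text{ is nondecreasing for }s>0.\tag{8}$$

So $\Psi(\bar{\mathbf x}(s))\le C\pi(s)^2$ is doubly exponentially small along the whole curve, but vanishes only at $s=0$.

Take $\mathbf O_\ell=\mathbf I$. For $j<\ell$, take a rational rotation $\mathbf O_j$ such that $a_j>0$ and $|b_j|\le\theta$ at $\bar{\mathbf u}(1)$. Approximating the tangent of the half angle gives one of polynomial bit length. Then all $b$-coordinates of $\bar{\mathbf u}(1)$ are at most $\theta$ in absolute value.

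Let $\mathcal T$ be the set of points of $\mathbb S$ at distance at most $r_0$ from $\{\bar{\mathbf x}(s):0\le s\le1.03\}$. Here $1/r_0$ is a sufficiently large absolute power of $n$. For $\mathbf x\in\mathcal T$, let $s(\mathbf x)$ be the ratio $s/h$ of the coordinates of its projection onto $\mathcal U$. This function is $C$-Lipschitz. We write $\mathrm{grad}$ for the gradient on $\mathbb S$.

**Proposition 4.** *Let $\mathbf x\in\mathcal T$ and $s=s(\mathbf x)$.*

*(1) $\|\mathbf x-\bar{\mathbf x}(s)\|+\pi(s)\le C\sqrt{\Psi(\mathbf x)}$.*

*(2) $\sqrt{\Psi(\mathbf x)}\le C\big(\|\mathrm{grad}\,\Psi(\mathbf x)\|+\pi(s)\big)$.*

*(3) If $\mathrm{grad}\,\Psi(\mathbf x)=0$, then $\mathbf x=\bar{\mathbf x}(0)$.*

### 4.2 Starting from Zero

For $t\ge n^2$, put $\mathbf Y^t=(\mathbf B^t-\mathbf B^\circ)/\varepsilon$ and $J_t=J(\mathbf Y^t,\mathbf x^t)$. The term $\zeta\mathbf S_a$ has no effect on $\Psi$ restricted to $\mathcal E$. It does leave a slowly decaying transient in the iterates, and this transient steers every run to the far end of the curve.

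**Proposition 5.** *Possibly after exchanging the roles of $a$ and $b$ in Section 4.1, there is a time $t_1\le n^7$ at which every run satisfies $\sqrt{J_{t_1}}\le2^{-n}$ and $\min_\pm\|\mathbf x^{t_1}\pm\bar{\mathbf x}(1)\|\le2^{-n}$.*

### 4.3 Proof of Theorem 4

Put $\mathbf G^t=T\mathbf Y^t+\mathbf D(\mathbf x^t)$. By (4) and (7),

$$\mathbf Y^{t+1}=\mathbf Y^t-\nu\mathbf G^t,\qquad J_t=\Psi(\mathbf x^t)+\tfrac12\langle\mathbf G^t,T^{-1}\mathbf G^t\rangle .$$

Since $\nu T\preceq I$ and $\mathbf x^t$ minimizes $J(\mathbf Y^t,\cdot)$ on $\mathbb S$,

$$J_t-J_{t+1}\ge\tfrac\nu2\|\mathbf G^t\|^2,\qquad\|\mathrm{grad}\,\Psi(\mathbf x^t)\|\le C\|\mathbf G^t\|.\tag{9}$$

Also $\mathbf D(\mathbf x^{t+1})-\mathbf D(\mathbf x^t)=\mathbf G^{t+1}-(I-\nu T)\mathbf G^t$. By (6), we can choose signs so that $\mathbf x^{t_1}$ is near $\bar{\mathbf x}(1)$ and $\|\mathbf x^{t+1}-\mathbf x^t\|\le C\sqrt{J_t}$ for $t\ge t_1$.

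Write $s_t=s(\mathbf x^t)$. We show by induction that $\mathbf x^t\in\mathcal T$ and $0<s_t\le1.03$ for all $t\ge t_1$. Assume this up to time $t$. By Proposition 4(1), $\mathbf x^{t+1}$ is within $C2^{-n}$ of $\bar{\mathbf x}(s_t)$, so it lies in $\mathcal T$. By Proposition 4(2) and (9), there are fixed $C_1,C_2\le C$ with

$$\sqrt{J_t}\le C_1\big(\|\mathbf G^t\|+\pi(s_t)\big),\qquad|s_{t+1}-s_t|\le C_2\sqrt{J_t}.$$

Call step $t$ *slow* if $\sqrt{J_t}\le2C_1\pi(s_t)$, and *fast* otherwise. In a fast step, $\|\mathbf G^t\|\ge\sqrt{J_t}/(2C_1)$, so $J_{t+1}\le(1-1/C)J_t$ by (9). Hence, for a fixed $C_3\le C$,

$$|s_{t+1}-s_t|\le\begin{cases}C_3(\sqrt{J_t}-\sqrt{J_{t+1}}),&\text{in a fast step},\\ C\pi(s_t),&\text{in a slow step}.\end{cases}\tag{10}$$

*Upper bound on $s_t$.* Until the first slow step, (10) telescopes and gives $s_t\le1.01$. From then on, Proposition 4(1) and the monotonicity of $J_t$ give

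$$\pi(s_{t+1})\le C\sqrt{J_{t+1}}\le C\pi(1.01)<\pi(1.03),$$

where the last inequality uses (8). Thus $s_{t+1}\le1.03$.

*Lower bound on $s_t$.* Let $\psi_t=s_t-C_3\sqrt{J_t}$, so that $\psi_{t_1}\ge1/2$. Fast steps do not decrease $\psi_t$. In a slow step, (8) gives $C_3\sqrt{J_t}\le s_t/2$, and so $s_t\le2\psi_t$. Then (10) gives

$$\psi_{t+1}\ge\psi_t\big(1-C2^{-N}\psi_t^{N-1}\big).$$

As $\psi_t\le1.03$, the subtracted term is at most $1/(2N)$. Therefore $\psi_{t+1}>0$ and

$$\psi_{t+1}^{1-N}\le\psi_t^{1-N}+2NC2^{-N}\le\psi_t^{1-N}+1.$$

This completes the induction and shows that

$$s_t\ge\psi_t\ge(2^N+t)^{-1/(N-1)}\ge\tfrac14t^{-1/(N-1)}.\tag{11}$$

*Part (1).* By (9), $\mathbf G^t\to0$, and every limit point of $\{\mathbf x^t\}$ is critical for $\Psi$. Proposition 4(3) gives $\mathbf x^t\to\mathbf x^*=\bar{\mathbf x}(0)$. Hence $\mathbf Y^t\to\mathbf Y^*=-T^{-1}\mathbf D(\mathbf x^*)$. Since $\mathbf x^*\in\Sigma$, the limit $\mathbf B^*$ is optimal by Theorem 2. Any Fiedler vector $\mathbf x$ of $\mathbf B^*$ has $J(\mathbf Y^*,\mathbf x)=0$, so $\mathbf x=\pm\mathbf x^*$ by (6).

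*Part (2).* We have $J_t\le J(\mathbf Y^t,\mathbf x^*)=\frac12\|\mathbf Y^t-\mathbf Y^*\|_T^2$. We also have $\mathbf D(\mathbf x^t)-\mathbf D(\mathbf x^*)=\mathbf G^t-T(\mathbf Y^t-\mathbf Y^*)$. So (6) gives

$$s_t\le C\|\mathbf x^t-\mathbf x^*\|\le C\|\mathbf Y^t-\mathbf Y^*\|=C\|\mathbf B^t-\mathbf B^*\|/\varepsilon .$$

Now use (11) and $N-1\ge2^{n/65}$.

*Part (3).* For $t_1\le t\le2^{N/2}$, (8) and (10) give $|s_t-1|\le C2^{-n}+Ct2^{-N}\le C2^{-n}$. So $\mathbf x^t$ is within $C2^{-n}$ of $\bar{\mathbf x}(1)$.

All $a$-coordinates of $\bar{\mathbf x}(1)$ exceed $1/(2\sqrt m)$. At $\bar{\mathbf u}(0)$, we have $a_g>0$ for $g\le\ell$, but $a_g=(\sqrt7-5)/8<0$ for $g>\ell$. Each of these two families of $a$-indices has $n/4$ vertices. The signs of $\mathbf x^t$ and $\mathbf x^*$ agree on the first family and disagree on the second. Finally, $N/2\ge2^{n/65}$.

The case $k>2$ follows by padding. ∎

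We make three remarks on Theorem 4.

1. The regularizer causes the slow convergence. On the same data with $\gamma=0$, iteration (2) contracts by a factor of at most $1-1/(40n)$ per step.
2. The solver is not trapped in a bad local minimum, since it converges to a global one.
3. Part (3) concerns the Fiedler vector that the solver stores in $\mathbf W$. The matrix $\mathbf B^t$ itself moves only an exponentially small distance after time $n^7$. We make no claim about the normalized spectral clustering used as post-processing in [1].

## 5 CONCLUSION AND FUTURE WORKS

For bounded runs, the stationarity guarantee of BDR improves to convergence of the affinity matrices at a rate $t^{-a}$. For fixed $k\ge2$, the best general exponent is $a=2^{-\Theta(n)}$, and exact global optimization is $\exists\mathbb R$-complete. Any substantially better guarantee must restrict the data or the parameters.

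Two questions remain.

1. Our data are linearly independent and not normalized, and Theorem 4 uses an exponentially small $\gamma/\lambda$. Does the lower bound persist for normalized data near low-dimensional subspaces, with a moderate $\gamma/\lambda$?
2. When $k$ grows with $n$, is the dependence on $nk$ in Theorem 1 necessary?

# Supplementary Material

## APPENDIX A: PROOF OF THE GRADIENT INEQUALITY

### A.1 Proof of Proposition 1

We use the following theorem [7]. Let $P$ be a real polynomial of degree $e\ge2$ in $r$ variables, with a critical zero. Near that zero, $|P|^{1-1/b}\le c\|\nabla P\|$, where $b=e(3e-3)^{r-1}$. The inequality then also holds for every larger $b$.

After a linear change of variables, $\mathbf v=(\mathbf v_1,\mathbf v_2)$ and $\mathbf v^\top\mathbf Q\mathbf v=\|\mathbf v_1\|^2$. Complete the square in $\mathbf v_1$, and translate $\mathbf v_2$ to vanish at the critical point. This diffeomorphism gives

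$$\mathcal L=\tfrac12\|\mathbf v_1'\|^2+P(\mathbf w,\mathbf u),\qquad P=g_0(\mathbf u)+\sum_iw_ig_i(\mathbf u).$$

Here $\deg P\le4$, and $P$ has a critical zero $(0,\mathbf u^*)$. It suffices to prove the inequality for $P$.

Given $(\mathbf w,\mathbf u)$, consider the vector $\sum_iw_i(g_i(\mathbf u),\nabla g_i(\mathbf u))\in\mathbb R^{j+1}$. A basic solution of the corresponding $\ell_1$ minimization represents it with coefficients $\mathbf w'$ such that $\|\mathbf w'\|_1\le\|\mathbf w\|_1$ and the support $I$ has size at most $j+1$.

Let $P_I$ be $P$ with the variables $w_i$, $i\notin I$, set to zero. Then

$$P_I(\mathbf w',\mathbf u)=P(\mathbf w,\mathbf u),\qquad\|\nabla P_I(\mathbf w',\mathbf u)\|\le\|\nabla P(\mathbf w,\mathbf u)\|.$$

There are finitely many $P_I$. Each has at most $2j+1$ variables and a critical zero at $(0,\mathbf u^*)$. Apply the quoted theorem to each nonzero $P_I$, with $b=4\cdot9^{2j}$. ∎

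## APPENDIX B: PROOFS FOR THE CONSTRUCTION

Let $\boldsymbol\sigma$ be the vector of sides. Then $\boldsymbol\Omega=\frac12(\mathbf 1\mathbf 1^\top-\boldsymbol\sigma\boldsymbol\sigma^\top)-\mathbf R$.

The graphs $\mathbf R,\boldsymbol\Omega,\mathbf S,\mathbf S_a$ are invariant under four kinds of maps: the *shift* $c\mapsto c+\sigma$, the *swap* $\sigma\mapsto-\sigma$, the *flip* $\tau\mapsto-\tau$ at any one index, and permutations of the pairs. The shift and the swap together act transitively on each class.

### B.1 Proof of Proposition 2

The matrix $\mathbf A_1=\mathbf B_1-\mathbf R/100$ has eigenvalue $0.94$ on $\mathbf 1$ and $-0.94$ on $\boldsymbol\sigma$. On their orthogonal complement, its operator norm is at most $0.06+46/(d+40)$. The term $T(\zeta\mathbf S_a+\theta\mathbf P)$ has norm $O(n^{-4})$. This proves the bounds on $\mathbf H$.

Write $\mathbf H=\mathbf I+\kappa\mathbf 1\mathbf 1^\top+\mathbf A$, where $\mathbf A$ is supported between opposite sides. Off the diagonal,

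$$\nabla f(\mathbf B^\circ)=\mathbf B^\circ-\mathbf A+\kappa\,\mathrm{sym}\big(\mathbf 1(\mathbf B^\circ\mathbf 1-\mathbf 1)^\top\big)+\mathrm{sym}(\mathbf A\mathbf B^\circ).$$

The last term vanishes between opposite sides. There are three cases.

- On $\boldsymbol\Omega$, the gradient is zero, by the definition of $T$ and because $\mathbf B_1\mathbf 1=\mathbf 1$.
- On $\mathbf R$, it is $1/100+O(n^{-4})$.
- Two vertices on the same side have at least $n/2-12$ common neighbors in $\boldsymbol\Omega$, and the entries of $\mathbf R\mathbf B_1$ are at most $46/(d+40)$. So the gradient there is at least
$$\frac{n/2-12}{(d+40)^2}-\frac{0.46}{d+40}-O(n^{-4})\ge\frac1n.$$

For $\mathbf Y\in\mathcal V$, we have $\mathrm{Tr}(\mathbf Y\mathbf A\mathbf Y)=0$, since a bipartite graph has no triangles. Hence $\mathrm{Tr}(\mathbf Y\mathbf H\mathbf Y)=\|\mathbf Y\|_T^2$, which finishes part (1).

The entries of $\mathbf B^\circ-\nu\nabla f(\mathbf B^\circ)$ are at least $1/n$ on $\boldsymbol\Omega$ and at most $-1/(2n^2)$ at the other off-diagonal positions. Its projection onto $\mathcal A$ is $\mathbf B^\circ$. The map $\mathbf B\mapsto\mathbf B-\nu\nabla f(\mathbf B)$ contracts by the factor $1-\nu/20$. The regularizer contributes a term of norm at most $\nu\varepsilon n$ to (2). Hence

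$$\|\mathbf B^t-\mathbf B^\circ\|\le(1-\nu/20)^t\|\mathbf B^\circ\|+20n\varepsilon.$$

For $t\ge n^2-1$, the argument of $\Pi_{\mathcal A}$ in (2) is therefore within $n^{-3}$ of $\mathbf B^\circ-\nu\nabla f(\mathbf B^\circ)$. Exactly the entries outside $\boldsymbol\Omega$ are clipped, which proves part (3).

A global minimizer exists by coercivity and is a fixed point of (2). So it is within $20n\varepsilon$ of $\mathbf B^\circ$, and the same argument proves part (2). ∎

### B.2 Proof of Proposition 3

Adjacency in $\boldsymbol\Omega$ ignores signs, so $\boldsymbol\Omega$ annihilates $\mathcal E$. On vectors that depend only on the index, $\boldsymbol\Omega$ has three eigenvalues:

- $d$ on constant vectors;
- $-6$ on vectors that are constant on each pair and sum to zero;
- $-2$ on vectors with opposite values on the two indices of each pair.

*Part (1).* On vectors constant on classes, $\mathbf L_{\mathbf S}=0$. So $\mathbf L_{\boldsymbol\Omega}+20\mathbf L_{\mathbf S}$ equals $d$ on $\mathcal E$, and is at least $d+2$ on the class-constant vectors orthogonal to $\mathcal E$ and $\mathbf 1$. On the orthogonal complement of the class-constant vectors, it is at least $d-6+20(2-\sqrt2)>d+2$.

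The matrix $\mathbf L_{\mathbf S_a}$ is positive semidefinite and annihilates $\mathcal E$. The matrix $\theta\mathbf L_{\mathbf P}$ acts as $\theta\mathbf Q$ on $\mathcal E$ and has norm at most $n^{-5}$. Part (1) follows.

*Part (2).* Let $\mathbf x\in\mathcal E$ and $\mathbf p=\mathbf x\circ\mathbf x$. Then $K(\boldsymbol\Omega\circ\mathbf x\mathbf x^\top)=\mathbf x\circ\boldsymbol\Omega\mathbf x=0$. Hence

$$q(\mathbf x)=\mathbf p^\top\boldsymbol\Omega\mathbf p+\mathbf p^\top KK^*(\mathbf I+\kappa KK^*)^{-1}\mathbf p=\mathbf p^\top\varphi(\boldsymbol\Omega)\mathbf p,\qquad\varphi(\mu)=\mu+\frac{d+\mu}{2+\kappa(d+\mu)}.$$

The value of $\kappa$ was chosen to give the exact cancellation $\varphi(-2)=0$. It follows that $\varphi(-6)\in[-6,-4]$.

The vector $\mathbf p$ depends only on the index. Its constant component has squared norm $\|\mathbf x\|^4/n$. Its component for the eigenvalue $-6$ equals $\rho_g/32$ on the 32 vertices of pair $g$. So on $\mathcal E$,

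$$q=c_0\|\mathbf x\|^4-2c_1\|\boldsymbol\rho\|^2,\qquad c_0=\varphi(d)/n,\qquad c_1=-\varphi(-6)/64.$$

The form $c_0\|\mathbf x\|^4-q$ is invariant under the shift, under the swap, and under flipping all indices followed by $\mathbf x\mapsto-\mathbf x$. The common fixed space of these orthogonal maps is $\mathcal E$. So the gradient of the form at a point of $\mathcal E$ lies in $\mathcal E$, and the form has no terms of degree one in $\mathbf x_\perp$. This gives the decomposition. Inequality (5) follows because $\theta/\varepsilon\ge C_0$.

*Part (3).* Let $\varrho$ be the bracket in (6). We may assume that $\varrho$ is smaller than a suitable inverse power of $n$, since otherwise the claim is trivial. Let $u_i,u_i'$ be the coordinates of $\mathbf x_{\mathcal E},\mathbf x'_{\mathcal E}$.

By (5), $\|\mathbf x_\perp\|$ and $\|\mathbf x'_\perp\|$ are at most $\varrho$, and each pair has an index with $|u_i|\ge1/(2\sqrt m)$. For $i,j$ in different pairs, $\mathbf e_i^\top\mathbf D(\mathbf x_{\mathcal E})\mathbf e_j=-u_iu_j/2$. So $|u_i'u_j'-u_iu_j|\le C\varrho$.

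Pick three large coordinates $u_i,u_j,u_l$ from different pairs. The identity $u_i^2=(u_iu_j)(u_iu_l)/(u_ju_l)$ gives $|u_i'-u_i|\le C\varrho$ after a global sign change. Every other coordinate is recovered by dividing a product by $u_i$ or $u_j$. ∎

## APPENDIX C: PROOFS FOR THE LOWER BOUND

### C.1 Proof of Proposition 4

Write $\bar{\mathbf x}=\bar{\mathbf x}(s)$, $\pi=\pi(s)$ and $\Delta=\|\mathbf x-\bar{\mathbf x}\|$. Note that $\Delta\le Cr_0$.

*Part (1).* Project $\mathbf x$ onto $\mathcal U$ and rescale to $h=1$. Since $\|\mathbf z_0\|=1$ at the resulting point, (5) shows that $\big|\|\mathbf z_g\|^2-1\big|\le C\sqrt\Psi$ there for all $g$. As $y_g>0$ and $|\xi_j|\le0.3$, we obtain

$$|y_g-\bar y_g|\le C\sqrt\Psi,\qquad|\xi_j-\bar\xi_j|\le C\sqrt\Psi+\tfrac12|\xi_{j-1}-\bar\xi_{j-1}|\quad(1\le j<\ell).$$

Since $\xi_0=\bar\xi_0$, this gives $\Delta\le C\sqrt\Psi$. The equation for $g=\ell$ then gives $\pi\le C\sqrt\Psi$.

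*Part (2).* We differentiate the three terms of $\Psi$ along $\mathbf x-\bar{\mathbf x}$.

- Since $\bar{\mathbf x}\in\mathcal U$, the derivative of $\Psi_2$ is $2\Psi_2(\mathbf x)$.
- The derivative of $\Psi_\perp$ is at most $C\|\mathbf x_\perp\|^2$ in absolute value.
- The derivative of $\boldsymbol\rho$ is $\boldsymbol\rho(\mathbf x)-\boldsymbol\rho(\bar{\mathbf x})+\boldsymbol\rho(\mathbf x-\bar{\mathbf x})$, and $\|\boldsymbol\rho(\bar{\mathbf x})\|\le C\pi$.

Together with (5), these give

$$\langle\nabla\Psi,\mathbf x-\bar{\mathbf x}\rangle\ge\tfrac32\Psi-C\sqrt\Psi(\pi+\Delta^2).$$

The radial derivative is $\Lambda=\langle\nabla\Psi,\mathbf x\rangle=4\Psi-2\Psi_2\le4\Psi$, and $\langle\mathbf x,\mathbf x-\bar{\mathbf x}\rangle=\Delta^2/2$. By part (1), $\Delta^2\le Cr_0\sqrt\Psi$. So for small $r_0$,

$$\|\mathrm{grad}\,\Psi\|\,\Delta\ge\tfrac12\Psi-C\pi\sqrt\Psi .$$

Using $\Delta\le C\sqrt\Psi$ once more proves part (2).

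*Part (3).* By parts (1) and (2), $\Delta$ and $\sqrt\Psi$ are at most $C\pi$. This settles the case $s=0$. Suppose that $s\ne0$.

On $\mathbf 1^\perp$ we have $\nabla\Psi=\Lambda\mathbf x$, with $\Lambda\le1$. Pairing with $\mathbf x_\perp$ gives $(2\theta/\varepsilon-C)\|\mathbf x_\perp\|^2\le\|\mathbf x_\perp\|^2$, so $\mathbf x_\perp=0$. Pairing with any $\mathbf u\in\mathcal U$ gives

$$\sum_g\chi_g\langle\mathbf z_g(\mathbf x),\mathbf z_g(\mathbf u)\rangle=0,\qquad\chi_g=4c_1\rho_g(\mathbf x)-\Lambda.$$

For $1\le j\le\ell$, the second coordinate of $\mathbf O_j^{-1}\mathbf z_j(\mathbf x)$ is within $C\pi$ of $\bar\xi_{j-1}/\|\bar{\mathbf u}(s)\|$. It is nonzero, because $|\bar\xi_{j-1}|\ge\sqrt\pi$ and $0<\pi\le2^{-N}$.

Now let $\mathbf u$ run through the coordinate directions of $\mathcal U$. The directions $y_g$ give $\chi_g=0$ for $g>\ell$. The direction $s$ then gives $\chi_1=0$. The directions $\xi_1,\dots,\xi_{\ell-1}$ give $\chi_2=\dots=\chi_\ell=0$ in turn. The direction $h$ gives $\chi_0=0$.

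Since $\sum_g\rho_g=0$, we get $\Lambda=0$ and $\boldsymbol\rho=0$. Then $\Psi=\Psi_2=\Lambda/2=0$. Part (1) forces $\pi=0$, contradicting (8). ∎

### C.2 Proof of Proposition 5

*Step 1: the transient distinguishes $a$ from $b$.* Let $t_0=n^2$. We use hats for the instance with $\theta=\varepsilon=0$, which does not depend on $\mathcal U$. Put $\boldsymbol\Xi=\mathbf B^{t_0}-\mathbf B^\circ\in\mathcal V$, and define $\hat{\boldsymbol\Xi}$ likewise. The unregularized update is nonexpansive, and the two updates differ by at most $C\theta$ along the run. So $\|\boldsymbol\Xi-\hat{\boldsymbol\Xi}\|\le C\theta$ for every choice of eigenvectors.

Let $\boldsymbol\Gamma$ be the orthogonal projection of $\hat{\boldsymbol\Xi}$ onto $\ker K$. It is invariant under all the symmetries listed in Appendix B. The multiples of $\mathbf e_i$ are the only vectors that are fixed by the shift and the swap and negated by the flip at $i$. So each $\mathbf e_i$ is an eigenvector of $\boldsymbol\Gamma$. Its eigenvalue is $\alpha_a$ or $\alpha_b$, according to the type of $i$.

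We claim that $|\alpha_a-\alpha_b|\ge2^{-n^3}$. Since $\boldsymbol\Omega\mathbf e_i=0$, we have $\mathbf e_i^\top(K^*\mathbf w)\mathbf e_i=0$ for all $\mathbf w$. For an $a$-index $i$ and a $b$-index $j$, it follows that

$$\alpha_a-\alpha_b=\mathbf e_i^\top\hat{\mathbf B}^{t_0}\mathbf e_i-\mathbf e_j^\top\hat{\mathbf B}^{t_0}\mathbf e_j-2\zeta .$$

The denominators of $\hat{\mathbf H}$ are prime to $p$, and the numerator of $\nu$ is $p$. Each update either sets an entry to zero or subtracts $\nu$ times an entry of $\nabla\hat f$. Starting from zero, every entry of $\hat{\mathbf B}^t$ is therefore $p$ times a rational whose denominator is prime to $p$. The number $2\zeta$ is not of this form, so $\alpha_a\ne\alpha_b$.

Each step multiplies a common denominator by at most $C$. So $\alpha_a-\alpha_b$ has denominator $2^{O(n^2\log n)}$, which proves the claim.

Exchange the roles of $a$ and $b$ in Section 4.1 if necessary, so that $\alpha=\alpha_a-\alpha_b>0$. Let $\mathbf b(\mathbf x)$ be the vector of $b$-coordinates. Since $\mathbf L_{\boldsymbol\Gamma}=-\boldsymbol\Gamma$, on $\mathbb S$ we have

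$$\big|\mathbf x^\top\mathbf L_{\boldsymbol\Gamma}\mathbf x+\alpha_a-\alpha\|\mathbf b(\mathbf x)\|^2\big|\le C\|\mathbf x_\perp\|^2.\tag{12}$$

*Step 2: small $b$-coordinates identify $\bar{\mathbf x}=\bar{\mathbf x}(1)$.* Let $\mathbf u\in\mathcal U$ have $h=0$. Then $b_j=\xi_{j-1}\cos\vartheta_j+\xi_j\sin\vartheta_j$, where $-\vartheta_j$ is the angle of $\mathbf O_j$ and $|\tan\vartheta_j|\le1/2$. Back substitution from $\xi_\ell=0$ bounds all $\xi_j$ and $s$ by $C\|\mathbf b(\mathbf u)\|$. The relation $b_g=(y_g-w)/2$ then bounds each $y_g$. Hence $\|\mathbf u\|\le C\|\mathbf b(\mathbf u)\|$.

For $\mathbf x\in\mathbb S$, apply this to its projection onto $\mathcal U$ minus $h\bar{\mathbf u}(1)$. We get

$$\min_\pm\|\mathbf x\pm\bar{\mathbf x}\|\le C\big(\|\mathbf b(\mathbf x)\|+\mathrm{dist}(\mathbf x,\mathcal U)+\theta\big).\tag{13}$$

*Step 3: separating the transient.* Define $\tilde{\mathbf Y}^{t_0}=0$ and

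$$\tilde{\mathbf Y}^{t+1}=\tilde{\mathbf Y}^t-\nu\tilde{\mathbf G}^t,\qquad\tilde{\mathbf G}^t=T\tilde{\mathbf Y}^t+\mathbf D(\mathbf x^t).$$

Then $\|\tilde{\mathbf Y}^t\|\le C$. By (4), $\mathbf Y^t=\tilde{\mathbf Y}^t+(I-\nu T)^{t-t_0}\boldsymbol\Xi/\varepsilon$.

On $\ker K$, the operator $I-\nu T$ equals $1-\nu$. The nonzero eigenvalues of $KK^*$ are at least $(d-6)/2$. So on $(\ker K)^\perp$, its norm is at most $(1-\nu)^2$. With $\mu_t=(1-\nu)^{t-t_0}/\varepsilon$, this gives

$$\|\mathbf Y^t-\tilde{\mathbf Y}^t-\mu_t\boldsymbol\Gamma\|\le C\mu_t(\theta+\varepsilon\mu_t).\tag{14}$$

We now consider only times with $\mu_t\le\delta^{-5}$. Then (14) is at most $\delta^2$. Since $\theta/\varepsilon=\delta^{-12}$, (5) gives $C\mu_t\|\mathbf x_\perp\|^2\le\Psi(\mathbf x)/2$. Moreover, $\Psi(\bar{\mathbf x})$ and $\mu_t\alpha\|\mathbf b(\bar{\mathbf x})\|^2$ are at most $\delta^2$.

Put $\bar{\mathbf Y}=-T^{-1}\mathbf D(\bar{\mathbf x})$ and $\omega_t=\|\tilde{\mathbf Y}^t-\bar{\mathbf Y}\|$. Compare the Rayleigh quotients of $\mathbf x^t$ and $\bar{\mathbf x}$ for $\mathbf L_{\mathbf B^t}$. By (7), (12) and (14),

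$$\tfrac12\Psi(\mathbf x^t)+\tfrac12\langle\tilde{\mathbf G}^t,T^{-1}\tilde{\mathbf G}^t\rangle+\mu_t\alpha\|\mathbf b(\mathbf x^t)\|^2\le\tfrac12\|\tilde{\mathbf Y}^t-\bar{\mathbf Y}\|_T^2+C\delta^2.\tag{15}$$

In particular $\Psi(\mathbf x^t)\le C$, so $\mathrm{dist}(\mathbf x^t,\mathcal U)\le\delta$ by (5).

*Step 4: a strong transient contracts the error.* If $\mu_t\alpha\ge1$, then (13) and (15) give

$$\|\mathbf D(\mathbf x^t)-\mathbf D(\bar{\mathbf x})\|\le C\big(\omega_t/\sqrt{\mu_t\alpha}+\delta\big).$$

We also have

$$\tilde{\mathbf Y}^{t+1}-\bar{\mathbf Y}=(I-\nu T)(\tilde{\mathbf Y}^t-\bar{\mathbf Y})-\nu\big(\mathbf D(\mathbf x^t)-\mathbf D(\bar{\mathbf x})\big).$$

So there is $C_4\le C$ such that $\omega_{t+1}\le(1-\nu/2)\omega_t+C\delta$ whenever $C_4/\alpha\le\mu_t\le\delta^{-5}$. Over this period, $\mu_t$ shrinks by a factor smaller than $\delta^3$. Since $(1-\nu/2)^3\le1-\nu$, the period ends with $\omega_t\le C\delta$.

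*Step 5: the transient fades before the error can grow.* Let $t_1$ be the first time with $\mu_t\le2^{-2n}$. Then $t_1\le n^7$. Since $\alpha\ge2^{-n^3}$, the time $t_1$ comes at most $2n^4$ steps after the end of Step 4.

By (15) and $\nu T\preceq I$, we have $\nu\|\tilde{\mathbf G}^t\|\le\omega_t+C\delta$. So $\omega_{t+1}\le2\omega_t+C\delta$, and

$$\omega_{t_1}\le C2^{2n^4}\delta\le2^{-2n}.$$

Now (14) gives $\|\mathbf Y^{t_1}-\bar{\mathbf Y}\|\le C2^{-2n}$. Hence $J_{t_1}\le J(\mathbf Y^{t_1},\bar{\mathbf x})\le C2^{-4n}$. It follows that $\|\mathbf D(\mathbf x^{t_1})-\mathbf D(\bar{\mathbf x})\|\le C2^{-2n}$, and (6) completes the proof. ∎
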